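\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\struct}{\mathfrak{S}}
\newcommand{\args}[1]{\overline{#1}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}

\begin{document}
\title{A Short Proof That Probabilistic Bisimulation Is First-Order
for Each Fixed Branching Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bisimulation relation certifies that two probabilistic systems behave
alike. Hong, Lin, R\"ummer, and Majumdar showed that, once a branching
bound is fixed, a single first-order sentence recognizes the
bisimulations of weighted transition systems. Such certificates can
therefore be checked automatically when the system and the relation are
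regular. This paper gives a shorter proof of their theorem under the same
hypotheses. The earlier argument guesses and labels a partition of the
successors, and then encodes sums over the labels. We instead list the
members of one equivalence class that receive different weights from two
configurations, and compare two ordinary sums over that list. We also
show that the sentence cannot be made independent of the branching bound.
\end{abstract}

\section{Introduction}

Probabilistic bisimulation \cite{LS91} is a standard way to prove that two
randomized systems cannot be told apart. One exhibits an equivalence
relation on configurations and checks that related configurations enter
each equivalence class with the same probability. For a finite system,
this check is a finite calculation. For a protocol with arbitrarily many
participants, it involves infinitely many configurations and classes, and
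has to be done symbolically.

Hong, Lin, R\"ummer, and Majumdar \cite{HLRM25}, extending their
conference paper \cite{HLMR19}, provide such a symbolic check. Their main
technical result \cite[Theorem~4]{HLRM25} concerns weighted transition
systems with a fixed branching bound. It states that being a bisimulation
is a first-order property of a relation, and is decidable when the system
and the relation are presented by finite automata. Their procedures for
verifying anonymity and uniformity rest on this result.

The obstacle in proving it is that the definition of bisimulation sums
weights over a class, while first-order logic has no operator for summing
over a set. The proofs in \cite{HLMR19,HLRM25}, the only ones we know,
treat all classes at once. They guess the successors of two related
configurations, guess a numerical label for each successor, and test the
labels against the relation. They then simulate a loop that adds up the
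weights carrying a given label.

In this paper, we treat one class at a time and cancel the terms common
to its two sums. To illustrate, suppose that configurations $s$ and $s'$
send the following weights to the members $x_1,x_2,\ldots$ of a class:
\[
\begin{array}{c|cccccc}
   & x_1 & x_2 & x_3 & x_4 & x_5 & \cdots\\ \hline
s  & 3 & 2 & 0 & 4 & 0 & \cdots\\
s' & 0 & 0 & 5 & 4 & 0 & \cdots
\end{array}
\]
Only the columns with unequal entries matter, so the condition to check is
$3+2+0=0+0+5$. Under branching bound $n$ there are at most $2n$ such
columns. A formula can name them all, and the condition is then a single
equation between terms.

\emph{Contributions.}
Firstly, we turn this observation into a complete proof of the theorem of
Hong et al.\ (Theorem~\ref{th:main}). The proof needs no labels, no
compatibility test, and no encoding of conditional addition. Secondly, we
show that the sentence must depend on the branching bound, as it does in
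both their proof and ours (Proposition~\ref{prop:bound}). This second
result only delimits the theorem and is not used in proving it.

\section{Preliminaries}

\subsection{Weighted transition systems}

We use the setting and notation of \cite{HLRM25}. A \emph{weighted
transition system (WTS)} $\struct=\langle S,P,A,\delta,+\rangle$ has three
countable sorts: configurations $S$, weights $P$, and actions $A$. The
weights are nonnegative real numbers and are closed under addition. The
function $\delta:S\times A\times S\to P$ assigns weights to transitions,
and $x$ is an \emph{$a$-successor} of $s$ if $\delta(s,a,x)\neq0$.

We say that $\struct$ has \emph{branching bound} $n$ if every
configuration has at most $n$ $a$-successors for each action $a$. The
existence of such a bound is a standing assumption of
\cite[Section~II-A]{HLRM25}. We call $\struct$ a \emph{Markov decision
process (MDP)} if all nonzero totals $\sum_{x\in S}\delta(s,a,x)$ have the
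same value. Dividing by this value turns weights into probabilities.

\subsection{Bisimulation relations}

An equivalence relation $R$ on $S$ is a \emph{bisimulation} on $\struct$
if
\begin{equation}\label{eq:bisim}
  \sum_{x\in E}\delta(s,a,x)=\sum_{x\in E}\delta(s',a,x)
\end{equation}
for all $(s,s')\in R$, all $a\in A$, and all classes $E$ of $R$. For an
arbitrary $R\subseteq S\times S$, we write $\struct_R$ for the expansion
of $\struct$ by $R$. Sentences about $\struct_R$ are first-order, with
equality, over the vocabulary $\delta,+,R$.

\subsection{Regular structures}

The \emph{convolution} of a tuple of words is formed by writing the words
on parallel tracks and filling up the shorter ones with blanks. A relation
on words is \emph{regular} if a finite automaton recognizes the
convolutions of its tuples. A \emph{regular presentation} of a structure
encodes its elements by words, and supplies finite automata for the sorts,
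the relations, and the graphs of the functions. By ``$\struct$ and $R$ are
regular'' we mean that a regular presentation of $\struct_R$ is given.

Like the earlier proofs, ours obtains decidability from the following
classical fact. We recall the usual argument for completeness.

\begin{proposition}[\cite{KN95,BG04}]\label{prop:regular}
Given a regular presentation of a structure and a first-order sentence,
one can decide whether the structure satisfies the sentence.
\end{proposition}

\begin{proof}
Remove nested terms by rewriting an atom $\theta(f(\args y))$ as
$\exists z.\,(f(\args y)=z\wedge\theta(z))$. Then build, by induction, an
automaton for the tuples satisfying each subformula. Atoms use the given
automata or an equality test on the appropriate tracks. Conjunction is
intersection. Negation is complementation within the regular language of
convolutions of well-sorted tuples. Existential quantification erases a
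track and drops trailing letters that consist only of blanks. The sentence
is true exactly when the final automaton accepts some word.
\end{proof}

\section{Bisimulation in first-order logic}

In this section, we prove the theorem and illustrate the resulting proof
rule. We then examine the role of the branching bound.

\subsection{A proof rule for weighted systems}

\begin{theorem}[{\cite[Theorem~4]{HLRM25}}]\label{th:main}
For each $n\ge1$, one can construct a first-order sentence $\Phi_n$ such
that, for every WTS $\struct$ with branching bound $n$ and every
$R\subseteq S\times S$,
\[
  R\text{ is a bisimulation on }\struct
  \quad\Longleftrightarrow\quad \struct_R\models\Phi_n .
\]
When $\struct$ and $R$ are regular, this condition is decidable.
\end{theorem}

\begin{proof}
For $s,s',t\in S$ and $a\in A$, consider the set
\[
  D\coloneqq\{\,x\in S: R(t,x)\wedge\delta(s,a,x)\neq\delta(s',a,x)\,\}.
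\]
Inside formulas, $x\in D$ abbreviates the condition that defines this set.
For $k\ge1$ and $\args u=u_1,\ldots,u_k$, the formula
\[
  \mathsf{list}_k\coloneqq\bigwedge_{i<j}u_i\neq u_j\;\wedge\;
  \forall x.\Bigl(x\in D\Leftrightarrow\bigvee_{i}x=u_i\Bigr)
\]
says that $\args u$ lists $D$ without repetition. Define
\begin{align*}
  \phi_k\coloneqq{}&\forall s,s',a,t,\args u.\;
     \Bigl(R(s,s')\wedge\mathsf{list}_k\\
  &\qquad\Rightarrow\sum_{i=1}^{k}\delta(s,a,u_i)
     =\sum_{i=1}^{k}\delta(s',a,u_i)\Bigr).
\end{align*}
Each sum has exactly $k$ summands and is thus a term built from $\delta$
and $+$. Let $\Phi_{\mathsf{eq}}$ state that $R$ is reflexive, symmetric,
and transitive, and put
\[
  \Phi_n\coloneqq\Phi_{\mathsf{eq}}\wedge\phi_1\wedge\cdots\wedge\phi_{2n}.
\]

We may assume that $R$ is an equivalence relation, since otherwise both
sides of the claim are false. Take $(s,s')\in R$, $a\in A$, and $t\in S$,
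and let $E$ be the class of $t$. The two sums in \eqref{eq:bisim} have
finitely many nonzero terms and agree term by term on $E\setminus D$.
Hence \eqref{eq:bisim} is equivalent to
\begin{equation}\label{eq:D}
  \sum_{x\in D}\delta(s,a,x)=\sum_{x\in D}\delta(s',a,x).
\end{equation}
Every member of $D$ is an $a$-successor of $s$ or of $s'$, so $|D|\le2n$.
Equation~\eqref{eq:D} is trivial if $D$ is empty, and $\phi_k$ says
precisely that it holds whenever $|D|=k$. Therefore
$\phi_1\wedge\cdots\wedge\phi_{2n}$ is true if and only if
\eqref{eq:bisim} holds for all $(s,s')\in R$, all actions, and all classes.

If $\struct$ and $R$ are regular, Proposition~\ref{prop:regular} decides
whether $\struct_R\models\Phi_n$.
\end{proof}

\begin{example}
We revisit the pushdown system of \cite[Examples~3 and~5]{HLRM25}, which
originates in \cite{FJKW18}, with probabilities multiplied by ten. The
configuration $s=c\X$ sends weights $3,2,5$ to $c\Y\X$, $c\Y\X'$, $c$,
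respectively, and $s'=d\X\Z$ sends weight $5$ to each of $b\X\X\Z$ and
$d\Z$. The candidate relation puts $c$ and $d\Z$ in one class and the
other three successors in another. For $t=c$ we get $D=\{c,d\Z\}$, and
$\phi_2$ requires $5+0=0+5$. For $t=c\Y\X$ we get
$D=\{c\Y\X,c\Y\X',b\X\X\Z\}$, and $\phi_3$ requires $3+2+0=0+0+5$. For $t$
in any other class, $D$ is empty.
\end{example}

\subsection{The role of the branching bound}

The decision procedure does not need to be told the bound. Having
branching bound $n$ is expressed by
\[
  \forall s,a,u_0,\ldots,u_n.\Bigl(\bigwedge_{i<j}u_i\neq u_j
  \Rightarrow\bigvee_i\delta(s,a,u_i)=0\Bigr),
\]
where $p=0$ abbreviates $p+p=p$. If a regular WTS has some branching
bound, we find one by testing $n=1,2,\ldots$ with
Proposition~\ref{prop:regular}.

The sentence itself does depend on the bound. The statement of
\cite[Theorem~4]{HLRM25} speaks of a ``fixed'' sentence, and its proof
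constructs that sentence from $n$. In \cite[Section~4.2]{HLMR19}, the
bound is fixed before the theorem is stated. The next result shows that
this is the only possible reading.

\begin{proposition}\label{prop:bound}
No single first-order sentence over $\delta,+,R$ characterizes the
bisimulations of all finite-state MDPs with $P=\mathbb N$.
\end{proposition}

\begin{proof}
Suppose that $\Phi$ is such a sentence. Rewrite it using the graphs of
$\delta$ and $+$, and let $m\ge1$ bound the resulting quantifier rank.
Consider systems with one action $a$ whose configurations are divided into
six parts $\{s\},\{s'\},T_1,T_2,T_1',T_2'$. Let $s$ send weight $1$ to
each member of $T_1\cup T_2$, let $s'$ send weight $1$ to each member of
$T_1'\cup T_2'$, and let all other weights be $0$. The classes of $R$ are
$\{s,s'\}$, $T_1\cup T_1'$, and $T_2\cup T_2'$. We obtain two MDPs by
taking $(|T_1|,|T_2|,|T_1'|,|T_2'|)$ to be
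\[
  (m,\,m+1,\,m,\,m+1)\quad\text{and}\quad(m,\,m+1,\,m+1,\,m).
\]
The relation $R$ is a bisimulation on the first but not on the second.

Two relational structures satisfy the same sentences of quantifier rank at
most $m$ if Duplicator wins the $m$-round Ehrenfeucht--Fra\"iss\'e game on
them \cite[Chapter~3]{Lib04}. Here Duplicator copies every choice of a
number or of $a$, and answers a previously chosen configuration with its
existing partner. She answers a fresh configuration with a fresh one from
the corresponding part, which is possible because each $T_i$ and $T_i'$
has at least $m$ members. The values of $\delta$ and $R$ depend only on
the parts containing their configuration arguments, so this strategy wins.
Thus $\Phi$ has the same truth value in both structures, a contradiction.
\end{proof}

\section{Related work}

\paragraph{Proof rules for bisimulation}
Condition \eqref{eq:bisim} comes from Larsen and Skou \cite{LS91}, and for
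Markov chains it is the lumpability criterion of Kemeny and Snell
\cite{KS60}. Theorem~\ref{th:main} is due to Hong et al.\
\cite{HLMR19,HLRM25}, as is the plan of writing a first-order sentence and
evaluating it with automata. Naming the members of a bounded set by
distinct variables is a standard device, which they also use. What is new
here is the choice of the set $D$.

Their proof chooses two successor lists, padded to length $n$, together
with $2n$ labels. It uses five auxiliary formulas: $\psi$ for
configurations without successors, $\mathsf{succ}$ for the lists,
$\mathsf{compat}$ for the labels, and $\chi,\chi'$ for adding the weights
with a given label. Ours uses only $\mathsf{list}_k$. Since $D$ lies
inside one class, there is nothing to label and every listed weight is
added. Since $s$ and $s'$ share one list, there are no two partitions to
align. The quantifier structure is simpler as well. Their sentence has the
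pattern $\forall^*\exists^*\forall^*$ before its conditional sums are
expanded, whereas each $\phi_k$ has a prenex form $\forall^*\exists$ with
a single existential quantifier.

Aligning the two partitions is a delicate step. The conference version
\cite{HLMR19} correctly applies $\mathsf{compat}$ to both lists together.
Formula~(6) in the arXiv version of \cite{HLRM25} applies it to each list
separately, which is too weak. For instance, take $S=\{s,s',y\}$, one
action $a$, weights $\delta(s,a,s)=\delta(s',a,y)=1$ and $0$ otherwise,
and classes $\{s,s'\}$ and $\{y\}$. With $n=1$, that rule accepts the
relation by giving the successors $s$ and $y$ the same label, although
\eqref{eq:bisim} fails. Our $\phi_1$ rejects it at $t=u_1=s$. This slip
does not affect the truth of the theorem, and the comparison above applies
equally to the correct conference proof.

\paragraph{Symbolic verification}
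Regular structures are also known as automatic structures
\cite{KN95,BG04}. Lin and R\"ummer \cite{LR20} formulate a range of
verification conditions over them, and refer to \cite{HLMR19} for
probabilistic bisimulation. Dehnert, Katoen, and Parker \cite{DKP13}
address the related task of computing bisimulation quotients of Markov
models with SMT solvers.

\section{Conclusion}

For a fixed branching bound $n$, an equivalence relation is a bisimulation
exactly when, for each related pair, action, and class, two sums of at
most $2n$ terms agree. Writing this down gives the first-order
characterization of Hong et al., and decidability for regular systems and
relations follows. The sentence $\Phi_n$ can serve as the bisimulation
check in their enumeration and learning procedures. We have not
implemented it, and its effect on running time remains to be measured.

\end{document}
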